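\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Do}{\mathrm{do}}

\title{Sharp smoothness and mixing thresholds for marginal integration\\ in observational time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total effect of a single intervention in a stationary time series is the marginal integral of a regression function over $p$ lags of all $l$ components. Li, Ernest and B\"uhlmann (arXiv:1606.04431) estimate it at the one-dimensional rate $n^{-2/5}$. They require $d>pl$ derivatives in the lagged variables, and strong mixing coefficients of order $k^{-\gamma}$ with $\gamma>2+pl$. For lagged variables supported on a box, we construct an estimator which attains the same rate when $d>pl/5$ and $\gamma>1$. Under absolute regularity, $\gamma>2/3$ suffices. More generally, let the regression function and the conditional density of the intervention variable have smoothness $d_m$ and $d_\pi$ in the lags, and $\sigma$ in the intervention value. We prove that the minimax exponent under absolute regularity is
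\[
\min\Big\{\frac{\sigma}{2\sigma+1},\ \frac{d_m+d_\pi}{pl},\ \frac{\gamma}{1+\gamma}\Big\}.
\]
The stationary density need not be smooth, and no joint densities across time are assumed. The smoothness requirement is weaker than that of the higher-order estimators in the literature, which are designed for independent data.
\end{abstract}

\section{Introduction}

Suppose that one component of a multivariate time series is set to a prescribed value at one instant, and that the system is then left alone. The mean of some component $s$ steps later is a total causal effect in the sense of Pearl \cite{pearl},
\[
\theta=\E[X_{c_1,t+s}\mid \Do(X_{c_2,t}=x)].
\]
We ask how accurately it can be estimated from a single observed path $\X_1,\dots,\X_n$ of a stationary process with $l$ components, without a parametric model. Write
\[
A_t=X_{c_2,t},\qquad Y_t=X_{c_1,t+s},\qquad W_t=(\X_{t-1},\dots,\X_{t-p})\in\R^q,\qquad q=pl .
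\]
For a Markovian structural equation model of order at most $p$ without instantaneous effects, backdoor adjustment gives
\begin{equation}\label{eq:target}
\theta=\E[m(x,W_t)],\qquad m(a,w)=\E[Y_t\mid A_t=a,\,W_t=w].
\end{equation}
Li, Ernest and B\"uhlmann \cite[Theorem 1 and Remark 1]{leb} average a kernel estimator of $m$ over the observed $W_t$ and obtain the rate $n^{-2/5}$. The dimension $q$ is absent from this rate, but it enters their hypotheses twice. The regression function and the density need $d>q$ derivatives in $w$, and the strong mixing coefficients must decay with an exponent larger than $2+q$.

As an example, take four components and ten lags, as in the multivariate simulation of \cite{leb}. Their theorem then asks for more than $40$ derivatives and a mixing exponent above $42$. We show that any smoothness above $8$ and any exponent above $1$ are enough. In general, the rate $n^{-2/5}$ is attainable when $d>q/5$, under a mixing condition which does not involve $q$. We also prove lower bounds, and they determine the minimax exponent at every smoothness and every polynomial rate of absolute regularity.

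At such low smoothness one has to compare observations whose adjustment vectors are almost as close as nearest neighbours. For independent data this can be done conditionally on all the $W_t$. In a time series that is not possible, since $A_t$ is itself a coordinate of $W_{t+1}$. Moreover, a slowly mixing path may linger in some small regions and miss others. Thinning until the data can be coupled to an independent sample leaves only about $n^{\gamma/(1+\gamma)}$ observations, which loses the rate $n^{-2/5}$ for every finite mixing exponent $\gamma$. We work instead with the \emph{first visits} of the path to small cubes during a bounded number of long, separated stretches of time. Where visits are too few or too many, the estimator passes to larger cubes.

\subsection{Related work and our contribution}

Marginal integration goes back to \cite{newey,ta,ln}. Its theory was developed in \cite{fhm} and, for time series, in \cite{mt}. Its use for causal effects is studied in \cite{eb} and in \cite{leb}, which is the work closest to ours.

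Later progress on the smoothness requirement concerns independent data. The doubly robust estimators of \cite{kennedy,cl} have a remainder which is a product of two nuisance errors. With optimal nuisance rates, it is of order $n^{-2/5}$ when $d\ge 2q/5$. Bonvini and Kennedy \cite{bk} and Zhang, Liu and Zhang \cite{zlz} use higher-order influence functions \cite{robins}. They reach the one-dimensional rate when the average smoothness of the two nuisance functions is at least $q/4$, provided that the design can be estimated well enough. Kim and Wang \cite{kw} avoid estimating the treatment density when $m$ lies in a reproducing kernel Hilbert space. Recent work on time series \cite{bw,goncalves,yu} treats root-$n$ estimable targets, using first-order corrections and cross-fitting with gaps. For two derivatives in $a$ and $d$ derivatives in $w$, the conditions for the rate $n^{-2/5}$ compare as follows.
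\begin{center}
\begin{tabular}{lll}
\hline
Method & Dependence & Smoothness\\
\hline
Marginal integration \cite{leb} & strong mixing, $\gamma>2+q$ & $d>q$\\
Doubly robust \cite{kennedy,cl} & independent data & $d\ge 2q/5$\\
Higher order \cite{bk,zlz} & independent data & $d\ge q/4$\\
Theorem \ref{thm:upper}(a) & strong mixing, $\gamma>1$ & $d>q/5$\\
Theorem \ref{thm:upper}(b) & absolute regularity, $\gamma>2/3$ & $d>q/5$\\
\hline
\end{tabular}
\end{center}

Several of our ingredients are borrowed. Undersmoothing two nuisance estimators on separate samples, so that their biases multiply, is due to Newey and Robins \cite{nr}. Our iteration is a local form of the series expansions behind higher-order influence functions \cite{robins,lmnr}, and polynomial corrections of matching appear in \cite{hm}. We combine bandwidths by Smolyak's sparse tensor construction \cite{smolyak}. One lower bound uses priors with matching moments, as in \cite{lns,wy}; see \cite{al} for the effect of a rough design in a related problem.

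Our contribution is the treatment of dependence at the nearest-neighbour scale, and the sharp exponents which result. The first-visit construction preserves a martingale structure under feedback. An occupancy bound (Lemma \ref{lem:occ}) controls how often it has to use larger cubes, and needs only strong mixing.

\section{Marginal integration from first visits}

\subsection{The setting and the estimator}\label{sec:est}

Let $(\X_t)_{t\in\mathbb Z}$ be strictly stationary with values in $[0,1]^l$, let $\F_t=\sigma(\X_u:u\le t)$, and fix $p,s\ge1$. The strong mixing coefficient $\alpha_k$ is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\F_0$ and $E'\in\sigma(\X_u:u\ge k)$. The coefficient of absolute regularity $\beta_k\ge\alpha_k$ is the total variation distance between the joint law of this past and future and the product of their laws.

Fix $I=[x-\delta,x+\delta]\subset(0,1)$, and let $\pi(a\mid w)$, $a\in I$, be the conditional density of $A_t$ given $W_t=w$. The target is \eqref{eq:target}. The smoothness indices $\sigma,d_m,d_\pi>0$ are those of Assumption \ref{ass} below. The estimator depends on integers $B,M,R,\bar k$, a set $\J$ of consecutive positive integers, and bandwidths $h_j\le1$, $j\in\J$. Their values are given in Section \ref{sec:impl}.

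\paragraph{Data.}
Keep every $(s+1)$th observed triple $(W_t,A_t,Y_t)$ and renumber these by $t=1,2,\dots$. This numbering is used in the rest of this subsection and in Appendix \ref{app:upper}. Let $\G_{t-1}$ be generated by the series strictly before the time of $A_t$. Then $W_t$ is $\G_{t-1}$-measurable and $(A_t,Y_t)$ is $\G_t$-measurable.

Take a bounded kernel $K$ supported on $[-\delta,\delta]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<\sigma$. With $K_h(a)=h^{-1}K((a-x)/h)$, put
\[
Z_t(h)=\big(1,\ K_h(A_t),\ K_h(A_t)Y_t\big),\qquad z(w)=\big(1,\ \pi(x\mid w),\ \pi(x\mid w)m(x,w)\big).
\]
Thus $Z_t(h)$ is a noisy measurement of $z(W_t)$. Its increments across bandwidths are
\[
Z_{t,0}=Z_t(B^{-1}),\qquad Z_{t,k}=Z_t(B^{-k-1})-Z_t(B^{-k})\quad(k\ge1).
\]

\paragraph{Cubes and blocks.}
At level $j$, partition $[0,1]^q$ into $N_j=B^{jq}$ cubes of side $B^{-j}$, and let $Q_j(w)$ be the cube containing $w$. Let $\mathcal P$ be the polynomials of degree at most $\bar d=\lceil\max(d_m,d_\pi)\rceil$ in each variable. In the closure of a cube $Q$ take the regular grid $y_{Q,\nu}$, $1\le\nu\le\bar\nu=(\bar d+1)^q$, with Lagrange polynomials $\phi_{Q,\nu}\in\mathcal P$. The \emph{site} $Q^\nu\subset Q$ is a cube of the next level whose closure contains $y_{Q,\nu}$.

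A \emph{slot} is a triple $f\in\{1,2\}\times\{1,\dots,R\}\times\{1,\dots,\bar\nu\}$, and $\nu(f)$ is its last entry. We number the slots $1,\dots,F$, where $F=2R\bar\nu$. Divide the indices into $2(F|\J|+2)$ consecutive stretches of equal length $n_0$, dropping any remainder, and discard every second stretch. In the order of time, the remaining ones are
\begin{itemize}
\item a pilot block;
\item the training blocks $(j,f)$, $j\in\J$, $1\le f\le F$, in lexicographic order, so that finer levels come later;
\item an evaluation block $\Ev$.
\end{itemize}
For a cube $Q$ of level $1$, let $\hat\omega_Q$ be the ratio $\sum_t 1_Q(W_t)\big/\sum_t 1_Q(W_t)K_{1/B}(A_t)$ over the pilot block, truncated to $[0,L]$. Here $L$ is the constant in Assumption \ref{ass}, and $\hat\omega_Q=0$ if the denominator vanishes. Smaller cubes inherit the value of their ancestor. This is a crude estimate of $1/\pi(x\mid\cdot)$.

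\paragraph{A local formula.}
Take points $w_0,\dots,w_F\in Q$ and vectors $z_f=(1,z_f',z_f'')$, $0\le f\le F$. Starting from $\mu_0=\omega_0=0$, define polynomials for $i=1,\dots,R$ by
\begin{equation}\label{eq:iter}
\begin{aligned}
\mu_i&=\mu_{i-1}+\hat\omega_Q\sum_{\nu}\big\{z_f''-z_f'\,\mu_{i-1}(w_f)\big\}\phi_{Q,\nu}, && f=(1,i,\nu),\\
\omega_i&=\omega_{i-1}+\hat\omega_Q\sum_{\nu}\big\{1-z_f'\,\omega_{i-1}(w_f)\big\}\phi_{Q,\nu}, && f=(2,i,\nu).
\end{aligned}
\end{equation}
They approximate $m(x,\cdot)$ and $1/\pi(x\mid\cdot)$ on $Q$ if $w_f\in Q^{\nu(f)}$ and $z_f\approx z(w_f)$. Combine them in the doubly robust form
\begin{equation}\label{eq:Psi}
\Psi_Q(w_0,z_0;\dots;w_F,z_F)=\mu_R(w_0)+\omega_R(w_0)\{z_0''-z_0'\,\mu_R(w_0)\}.
\end{equation}
Each slot is used once, so $\Psi_Q$ is affine in each pair $(z_f',z_f'')$. We extend it to the unique function which is linear in each $z_f\in\R^3$.

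\paragraph{First visits.}
For $Q$ of level $j$, let $V_{Q,f}$ consist of the first $M$ indices $t$ of block $(j,f)$ with $W_t\in Q^{\nu(f)}$, or of all such indices if there are fewer. The \emph{coverage} of $Q$ is $\kappa_Q=\prod_{f=1}^F(|V_{Q,f}|/M)\in[0,1]$. For $t\in\Ev$ and $Q=Q_j(W_t)$, put $\kappa_{j,t}=\kappa_Q$ and
\begin{equation}\label{eq:psi}
\hat\psi_{j,t}=\frac1{M^F}\sum_{t_1\in V_{Q,1}}\!\cdots\!\sum_{t_F\in V_{Q,F}}\ \sum_{\kk}
\Psi_Q\big(W_t,Z_t(h_jB^{|\kk|});\,W_{t_1},Z_{t_1,k_1};\dots;W_{t_F},Z_{t_F,k_F}\big).
\end{equation}
Here $|\kk|=\sum_fk_f$, and the inner sum is over $\kk\in\{0,\dots,\bar k\}^F$ with $h_jB^{|\kk|}\le1$. This restriction limits the product of the resolutions of all kernels in a term. The statistic $\hat\psi_{j,t}$ estimates $\kappa_{j,t}\,m(x,W_t)$. We do not divide by $\kappa_{j,t}$, because the number of visits may depend on the noise at earlier visits.

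\paragraph{Integration.}
The weight which one level cannot carry is passed on to coarser levels. Let $\iota_{j,t}=1$ if at most $B\lceil n/N_j\rceil$ indices $u\le t$ in $\Ev$ have $W_u\in Q_j(W_t)$, and $\iota_{j,t}=0$ otherwise. Define
\begin{equation}\label{eq:est}
\varpi_{j,t}=\iota_{j,t}\prod_{i\in\J,\ i>j}(1-\iota_{i,t}\kappa_{i,t}),\qquad
\tilde\theta=\frac1{n_0}\sum_{t\in\Ev}\sum_{j\in\J}\varpi_{j,t}\,\hat\psi_{j,t}.
\end{equation}
The estimator $\hat\theta$ is $\tilde\theta$ truncated to $[0,1]$.

\subsection{Asymptotic result}

A function on a box belongs to the H\"older class $H^d(L)$ if its partial derivatives of order at most $\lceil d\rceil-1$ are bounded by $L$, and those of order $\lceil d\rceil-1$ are H\"older continuous with exponent $d-\lceil d\rceil+1$ and constant $L$.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item $W_t$ has a density on $[0,1]^q$ with values in $[1/L,L]$.
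\item Given $\F_{t-1}$, the law of $A_t$ has density $\pi(\cdot\mid W_t)$ on $I$. On the event $\{A_t\in I\}$, we have $\E[Y_t\mid\F_{t-1},A_t]=m(A_t,W_t)$.
\item For every $w$, the functions $m(\cdot,w)$ and $\pi(\cdot\mid w)$ belong to $H^\sigma(L)$ on $I$, and $\pi(x\mid w)\ge1/L$.
\item $m(x,\cdot)\in H^{d_m}(L)$ and $\pi(x\mid\cdot)\in H^{d_\pi}(L)$ on $[0,1]^q$.
\end{enumerate}
\end{assumption}

Assumption 1.2 says that $\pi$ and $m$ depend on the past only through $W_t$. It is all that we use of the Markov property. Put $\rho=\sigma/(2\sigma+1)$, the exponent of one-dimensional regression.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $0<\lambda\le\rho$ and $\lambda<(d_m+d_\pi)/q$. Suppose that, for some $\gamma>0$, either
\begin{enumerate}
\item[(a)] $\alpha_k\le Lk^{-\gamma}$ for all $k\ge1$, and $\lambda<\rho\gamma$; or
\item[(b)] $\beta_k\le Lk^{-\gamma}$ for all $k\ge1$, and $\lambda<\gamma/(1+\gamma)$.
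\end{enumerate}
Then, with the tuning of Section \ref{sec:impl},
\[
\E|\hat\theta-\theta|\le Cn^{-\lambda},
\]
where $C$ depends only on $p,l,s,\sigma,d_m,d_\pi,\gamma,\lambda,\delta,L$ and the kernel.
\end{theorem}

\begin{remark}
The value $\lambda=\rho$ is allowed, and there is no logarithmic loss. For $\sigma=2$ we obtain the rate $n^{-2/5}$ if $d_m+d_\pi>2pl/5$, with $\gamma>1$ in (a) or $\gamma>2/3$ in (b). When the support of $W_t$ is a box, the hypotheses of \cite[Theorem 1]{leb} imply, after rescaling, Assumption \ref{ass} with $\sigma=2$ and $d_m=d_\pi=d$, as well as (a). Their condition $d>pl$ is thus replaced by $d>pl/5$, and their bounds on joint and conditional densities at several time points are not needed. The theorem concerns a new estimator and makes no claim about theirs.
\end{remark}

\begin{remark}\label{rem:general}
The proof uses only that the triples are stationary and mixing, that they are adapted to $(\G_t)$ as in Section \ref{sec:est}, and that Assumption \ref{ass} holds relative to this filtration. It therefore covers independent observations. It also covers a bounded transformation of the response, if Assumption \ref{ass} holds for the transformed response.
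\end{remark}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}.

\subsection{Optimality}

Let $\mathcal M_\beta$ be the class of stationary processes which satisfy Assumption \ref{ass} and $\beta_k\le Lk^{-\gamma}$ for all $k\geq1$. Define $\mathcal M_\alpha\supset\mathcal M_\beta$ in the same way with $\alpha_k$.

\begin{theorem}\label{thm:lower}
Let $c_1\ne c_2$, and let $L$ be large enough in terms of the other parameters. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every estimator $T_n=T_n(\X_1,\dots,\X_n)$ satisfies
\[
\sup_{\mathcal M_\beta}\PP\Big(|T_n-\theta|\ge c\max\big\{n^{-\rho},\ n^{-(d_m+d_\pi)/q-\epsilon},\ n^{-\gamma/(1+\gamma)}\big\}\Big)\ge\frac14 .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together, the two theorems give the minimax exponent.

\begin{corollary}
In the setting of Theorem \ref{thm:lower}, for all $\sigma,d_m,d_\pi,\gamma>0$,
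\[
\inf_{T_n}\sup_{\mathcal M_\beta}\E|T_n-\theta|=n^{-\lambda^*+o(1)},\qquad
\lambda^*=\min\Big\{\frac{\sigma}{2\sigma+1},\ \frac{d_m+d_\pi}{pl},\ \frac{\gamma}{1+\gamma}\Big\}.
\]
If the first entry is strictly the smallest, the minimax risk is of exact order $n^{-\rho}$. Both statements also hold for $\mathcal M_\alpha$ when $\gamma>1$.
\end{corollary}

\begin{remark}
For $\sigma=2$ and $d_m=d_\pi=d$, no estimator has rate $n^{-2/5}$ over $\mathcal M_\beta$ if $d<pl/5$ or $\gamma<2/3$. This is a statement about our class, which is larger than that of \cite{leb}. The second lower bound uses geometrically mixing Markov chains of order $p+s$, with a discontinuous stationary density and instantaneous effects on the response component. The third uses a hidden regime.
\end{remark}

\subsection{Instantaneous effects}

If the intervention variable may have instantaneous parents, \cite[Section 2.3]{leb} propose to add the variables $X_{c,t}$, $c\ne c_2$, to $W_t$. Under a faithfulness condition, their Theorem 2 shows that a deviation of the resulting functional \eqref{eq:target} from $\E Y_t$ implies a total causal effect. Add the same variables to $\F_{t-1}$ in Assumption 1.2, and to $\G_{t-1}$. By Remark \ref{rem:general}, Theorem \ref{thm:upper} then holds for this functional with $q=pl+l-1$.

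\section{Implementation}\label{sec:impl}

We now fix the tuning parameters. Since $\rho<1/2$, we have $\lambda<\gamma/(1+\gamma)$ in both cases of Theorem \ref{thm:upper}, and so $\lambda/(1-\lambda)<\min(1,\gamma)$. Hence we can choose $0<\tau\le\min(1,1/\sigma)$ so small that
\begin{equation}\label{eq:gamma0}
\frac1{\gamma_0}=\frac1\lambda-1-\tau\qquad\text{defines a number with}\qquad\lambda<\gamma_0<\min(1,\gamma).
\end{equation}
Put $r=n^{-\lambda}$, $\Gamma=(3q+4)/\gamma_0$ and $\eta=\min(1,\sigma,d_\pi)$, and let
\[
M=\lceil n^{\epsilon}\rceil,\qquad B=\lceil n^{\epsilon^2}\rceil,\qquad R=\lceil 1/(\eta\epsilon^2)\rceil .
\]
The constant $\epsilon>0$ is chosen so small that, for all large $n$,
\begin{gather}
B^{3q+4}(M/n)^{\min\{\gamma_0,\,(d_m+d_\pi)/q\}}<r,\qquad
B^{3q+4}(M/n)^{\min\{\gamma_0,\,d_m/q,\,d_\pi/q\}}\le 1/M,\label{eq:tune1}\\
B^{\Gamma+3}\le M^\tau,\qquad M^2r\le1 .\label{eq:tune2}
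\end{gather}
Finally, let $\bar k$ be the least nonnegative integer with $B^{-\sigma\bar k}\le Mr$, and set
\[
u_j=\frac{MN_j}{n},\qquad v_j=\min\{1,B^{3q+4}u_j^{\gamma_0}\},\qquad
\J=\{j\ge0:u_j\le1,\ v_j\ge r\},\qquad h_j=(r/v_j)^{1/\sigma}.
\]
By \eqref{eq:tune1}, $v_0<r$, so $0\notin\J$. The largest $j$ with $u_j\le1$ has $u_j>B^{-q}$ and hence $v_j=1$, so it lies in $\J$. The number $v_j$ bounds, up to a constant, the expected share of the evaluation block which falls to level $j$. A level with a small share can afford a large bandwidth.

The numbers $F$, $|\J|$ and $\bar k$ stay bounded as $n$ grows, so $n_0$ is of order $n$. They are large, however. The construction is meant to establish which rates are attainable, and we make no claim about its performance in samples of moderate size.

\section{Conclusions}

A total causal effect in a time series can be estimated at the rate $n^{-2/5}$ with one fifth of the smoothness required in \cite{leb}, under a mixing condition which is free of the dimension. Under absolute regularity, smoothness and dependence do not interact in the minimax exponent: each imposes its own limit.

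Some questions remain open. On the thresholds, and below them, we determine the risk only up to a factor $n^{o(1)}$. Under strong mixing alone with $\gamma<1$, our upper and lower exponents need not agree. The estimator also requires knowledge of lower bounds for the smoothness and mixing exponents.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Sketch of the proof]
If every $Z$ is replaced by its conditional mean, the error of the local formula is a product of two approximation errors. It is larger at coarse levels, but these receive little weight. The noise of the evaluation block is a martingale with variance $O(r^2)$. Every other noise term is an inner product of two vectors indexed by the cubes. The first has uncorrelated entries by the martingale property, and the second depends only on data observed at least $n_0$ steps later. A single use of mixing then bounds the term.
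\end{proof}

We may assume that $n$ is large. The letter $C$ denotes constants as in the theorem; they may depend on $\epsilon$. The mixing coefficient between $\G_t$ and the triples with index at least $t+k$ is at most $Ck^{-\gamma}\le Ck^{-\gamma_0}$.

We use the covariance inequality of Dehling and Philipp \cite[Lemma 2.2]{dp} in the following form. Let $\xi$ and $\zeta$ be random vectors in a Euclidean space, measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then, for $1<e\le\infty$,
\begin{equation}\label{eq:DP}
|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le C\alpha^{1-1/e}\,\|\xi\|_e\,\|\zeta\|_\infty .
\end{equation}
Here $\|\xi\|_e$ is the $L^e$ norm of the Euclidean length $|\xi|$, and $C$ is absolute; in particular it does not depend on the dimension. The case $e<\infty$ follows from the case $e=\infty$ by truncating $\xi$ at length $\alpha^{-1/e}\|\xi\|_e$.

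\begin{proof}[Proof of Theorem \ref{thm:upper}]
A bar on $Z_t(h)$ or $Z_{t,k}$ denotes the conditional mean given $\G_{t-1}$, which is a function of $W_t$. Assumptions 1.2 and 1.3 and Taylor's formula give, for $h\le1$ and each fixed integer $a\ge1$,
\begin{equation}\label{eq:Z}
\begin{aligned}
|\bar Z_t(h)-z(W_t)|&\le Ch^\sigma, &\qquad \E\big[|Z_t(h)|^a\mid\G_{t-1}\big]&\le Ch^{1-a},\\
|\bar Z_{t,k}|&\le CB^{-\sigma k}, & \E\big[|Z_{t,k}|^a\mid\G_{t-1}\big]&\le CB^{(k+1)(a-1)}.
\end{aligned}
\end{equation}
Expanding \eqref{eq:iter} and \eqref{eq:Psi} shows that $\Psi_Q$ is a sum of boundedly many monomials
\begin{equation}\label{eq:mono}
b_Q\prod_{f=0}^F\varphi_{Q,f}(w_f)\,z_f^{(i_f)} .
\end{equation}
Here $\pm b_Q$ is a power of $\hat\omega_Q$, the $\varphi_{Q,f}$ are nonrandom functions bounded by $C$ on $Q$, and $z^{(i)}$ is the $i$th coordinate of $z$. The list of monomials has the same form for all $Q$. In particular, $|\Psi_Q|\le C\prod_f|z_f|$.

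Since $\theta\in[0,1]$, we have $|\hat\theta-\theta|\le\min(1,|\tilde\theta-\theta|)$. It therefore suffices to split $\tilde\theta-\theta$ into boundedly many terms $D$, each with $\E\min(1,|D|)\le Cr$.

\medskip\noindent\emph{Step 1: the weights.}
If $j+1\in\J$, then $\varpi_{j,t}\le1-\iota_{j+1,t}\kappa_{j+1,t}$. If $j=\max\J$, then $v_j=1$. By Lemma \ref{lem:share}, in both cases
\begin{equation}\label{eq:share}
\E\,\frac1{n_0}\sum_{t\in\Ev}\varpi_{j,t}\le Cv_j .
\end{equation}
With $j_0=\min\J$, telescoping gives
\[
0\le1-\sum_{j\in\J}\varpi_{j,t}\kappa_{j,t}=\prod_{j\in\J}(1-\iota_{j,t}\kappa_{j,t})\le1-\iota_{j_0,t}\kappa_{j_0,t}.
\]
By Lemma \ref{lem:share}, the average of the right side over $\Ev$ has mean at most $Cv_{j_0-1}\le Cr$. Together with Lemma \ref{lem:avg}(i), this yields
\begin{equation}\label{eq:oracle}
\E\Big|\frac1{n_0}\sum_{t\in\Ev}\sum_{j\in\J}\varpi_{j,t}\kappa_{j,t}\,m(x,W_t)-\theta\Big|\le Cr .
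\end{equation}

\medskip\noindent\emph{Step 2: the bias.}
Let $\bar\psi_{j,t}$ be \eqref{eq:psi} with every $Z$ replaced by $\bar Z$. Fix $t_1,\dots,t_F$ and consider the inner sum. By \eqref{eq:Z}, replacing $\bar Z_t(h_jB^{|\kk|})$ by $z(W_t)$ changes each term by at most $C(h_jB^{|\kk|})^\sigma B^{-\sigma|\kk|}=Ch_j^\sigma$. After this replacement, add the terms with $\kk\in\{0,\dots,\bar k\}^F$ and $h_jB^{|\kk|}>1$. Each is at most $CB^{-\sigma|\kk|}\le Ch_j^\sigma$. By multilinearity, the full sum is $\Psi_Q$ evaluated at $z_0=z(W_t)$ and $z_f=\bar Z_{t_f}(B^{-\bar k-1})$. These vectors have first coordinate $1$, and $|z_f-z(W_{t_f})|\le CMr$.

There are $\kappa_{j,t}M^F$ tuples $(t_1,\dots,t_F)$. On the event $\Omega_0$ of Lemma \ref{lem:avg}(ii), Lemma \ref{lem:local} therefore gives
\[
|\bar\psi_{j,t}-\kappa_{j,t}m(x,W_t)|\le C\big\{h_j^\sigma+(B^{-jd_m}+Mr)(B^{-jd_\pi}+Mr)\big\}.
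\]
Outside $\Omega_0$ the left side is at most $C$, and $\PP(\Omega_0^c)\le Cr$. We have $v_jh_j^\sigma=r$. Since $u_j\le1$, we also have, for every $d>0$,
\[
v_jB^{-jd}\le B^{3q+4}u_j^{\gamma_0}N_j^{-d/q}\le B^{3q+4}(M/n)^{\min(\gamma_0,\,d/q)} .
\]
By \eqref{eq:tune1}, this is at most $r$ for $d=d_m+d_\pi$, and at most $1/M$ for $d=d_m$ and $d=d_\pi$. Finally, $M^2r^2\le r$. Hence \eqref{eq:share} implies
\begin{equation}\label{eq:bias}
\E\,\frac1{n_0}\sum_{t\in\Ev}\varpi_{j,t}\,|\bar\psi_{j,t}-\kappa_{j,t}m(x,W_t)|\le Cr .
\end{equation}

\medskip\noindent\emph{Step 3: decomposition of the noise.}
Fix $j\in\J$, an index $\kk$ in \eqref{eq:psi}, and a monomial \eqref{eq:mono}. Its contribution to $\tilde\theta$ is $\sum_Qb_Q\prod_{f=0}^FU_{Q,f}$. The sum is over the cubes of level $j$, and
\begin{align*}
U_{Q,f}&=\frac1M\sum_{t\in V_{Q,f}}\varphi_{Q,f}(W_t)Z_{t,k_f}^{(i_f)}\qquad(f\ge1),\\
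U_{Q,0}&=\frac1{n_0}\sum_{t\in\Ev:\,W_t\in Q}\varpi_{j,t}\,\varphi_{Q,0}(W_t)Z_t^{(i_0)}(h_jB^{|\kk|}).
\end{align*}
Write $U=\bar U+\tilde U$, where $\bar U$ has $\bar Z$ in place of $Z$. The product of the $\bar U$'s is the contribution to $\bar\psi$, which was treated in Step 2.

The event $\{t\in V_{Q,f}\}$ belongs to $\G_{t-1}$, and for fixed $f$ the sets $V_{Q,f}$ are disjoint. So the $\tilde U_{Q,f}$ are sums of martingale differences. If $\mathcal H_f$ is the $\sigma$-field $\G_t$ just before block $(j,f)$, then for $f\ge1$
\begin{equation}\label{eq:U}
|\bar U_{Q,f}|\le C,\qquad
\E[\tilde U_{Q,f}^2\mid\mathcal H_f]\le \frac{CB^{k_f+1}}M,\qquad
\E[\tilde U_{Q,f}\tilde U_{Q',f}\mid\mathcal H_f]=0\quad(Q\ne Q').
\end{equation}
Put $\Lambda_Q=n_0^{-1}\sum_{t\in\Ev:\,W_t\in Q}\varpi_{j,t}$. The definition of $\iota_{j,t}$ and \eqref{eq:share} give
\begin{equation}\label{eq:Lambda}
|\bar U_{Q,0}|\le C\Lambda_Q,\qquad \Lambda_Q\le CB/N_j,\qquad \sum_Q\Lambda_Q\le1,\qquad \E\sum_Q\Lambda_Q\le Cv_j .
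\end{equation}

\medskip\noindent\emph{Step 4: noise of the evaluation block.}
Consider $D=\sum_Q\xi_Q\tilde U_{Q,0}$ with $\xi_Q=b_Q\prod_{f\ge1}U_{Q,f}$. Let $\xi_Q'=\xi_Q-b_Q\prod_{f\ge1}\bar U_{Q,f}$. Expanding the product, conditioning successively in \eqref{eq:U} and using $B\le M$, we get $\E(\xi_Q')^2\le CB^{|\kk|+1}/M$. Since $|\xi_Q|\le C+|\xi_Q'|$ and $B^2\le M$, \eqref{eq:Lambda} yields
\[
\E\sum_Q\xi_Q^2\Lambda_Q\le C+CB^{|\kk|+2}/M\le CB^{|\kk|}.
\]
The weights $\varpi_{j,t}\in[0,1]$ are $\G_{t-1}$-measurable, so $D$ is a sum of martingale differences over $t\in\Ev$. Thus
\[
\E D^2\le\frac{C}{n\,h_jB^{|\kk|}}\,\E\sum_Q\xi_Q^2\Lambda_Q\le\frac{C}{nh_j}\le\frac{C}{n\,r^{1/\sigma}}\le Cr^2 ,
\]
because $r^{2+1/\sigma}=n^{-\lambda/\rho}\ge1/n$.

\medskip\noindent\emph{Step 5: noise of the training blocks.}
The remaining terms contain $\bar U_{Q,0}$, and contain $\tilde U_{Q,f}$ exactly for $f$ in a nonempty set $S\subset\{1,\dots,F\}$. With $f^*=\max S$, such a term is $D=\langle\xi,\zeta\rangle$, where now
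\[
\xi_Q=b_Q\prod_{f\in S}\tilde U_{Q,f}\prod_{1\le f<f^*,\ f\notin S}\bar U_{Q,f},\qquad
\zeta_Q=\bar U_{Q,0}\prod_{f>f^*}\bar U_{Q,f}.
\]
The vector $\xi$ is known at the end of block $(j,f^*)$. The vector $\zeta$ is a function of the later blocks alone, since $\varpi_{j,t}$ involves only $\Ev$ and the blocks of finer levels. The two vectors are thus separated by a gap of length $n_0$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:zeta}
|\zeta|^2\le CB/N_j,\qquad \E|\zeta|^2\le CBv_j/N_j .
\end{equation}

By \eqref{eq:U}, $\E\xi_Q\xi_{Q'}=0$ for $Q\ne Q'$, and $\E\xi_Q^2\le C\prod_{f\in S}(B^{k_f+1}/M)$. If $|S|\ge2$, this is at most $CB^2/(M^2h_j)$. If $S=\{f\}$, we use $B^{k_f}\le\min\{1/h_j,\ B(Mr)^{-1/\sigma}\}$ and obtain the bound $CB^2(Mh_j)^{-1}\min\{1,(Mv_j)^{-1/\sigma}\}$. Since $\tau\le\min(1,1/\sigma)$ and $v_j\le1$, in both cases
\[
\E\xi_Q^2\le CB^2(Mh_j)^{-1}(Mv_j)^{-\tau}.
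\]
Next, $u_j\ge B^{-\Gamma}v_j^{1/\gamma_0}$ and $1/n=r^{1/\lambda}$. Using \eqref{eq:gamma0}, then $v_j\ge r$ and $\lambda\le\rho$, we get
\begin{equation}\label{eq:key}
\frac{v_j}{MN_jh_j}=\frac{v_j}{nu_jh_j}\le B^\Gamma r^2v_j^\tau\,(v_j/r)^{1/\rho-1/\lambda}\le B^\Gamma r^2v_j^\tau .
\end{equation}
Let $\zeta^*$ be a copy of $\zeta$ independent of $\xi$. The last three displays and \eqref{eq:tune2} give
\begin{equation}\label{eq:indep}
\E\langle\xi,\zeta^*\rangle^2=\sum_Q\E\xi_Q^2\,\E\zeta_Q^2\le CB^{\Gamma+3}M^{-\tau}r^2\le Cr^2 .
\end{equation}
In case (b), the laws of $(\xi,\zeta)$ and $(\xi,\zeta^*)$ differ by at most $Cn^{-\gamma}\le Cr$ in total variation. Hence $\E\min(1,|D|)\le Cr$.

\medskip\noindent\emph{Step 6: the same terms in case (a).}
We first show that, for every fixed integer $e\ge2$,
\begin{equation}\label{eq:moment}
\E|\xi|^{2e}\le C(N_j/h_j)^e .
\end{equation}
We have $|\xi_Q|\le C\prod_{f\ge1}H_{Q,f}$, where $H_{Q,f}=1+M^{-1}\sum_{t\in V_{Q,f}}|Z_{t,k_f}|$. Fix $f$, distinct cubes $Q_1,\dots,Q_g$, and integers $a_i\ge1$ with sum $2e$. Expand $\prod_iH_{Q_i,f}^{a_i}$, labelling each visit by its cube and its rank in $\{1,\dots,M\}$. Visits with different labels occur at different predictable times, or not at all.

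The conditional mean given $\mathcal H_f$ of a product of powers $|Z_{t,k_f}|^a$ over given labels is at most the product of the bounds in \eqref{eq:Z}. Indeed, if each factor is divided by its bound, the running product over the visits which have occurred is a nonnegative supermartingale. Consider the terms in which $Q_i$ has $g_i$ distinct labels, of total multiplicity $a_i'\le a_i$. There are at most $C\prod_iM^{g_i}$ of them, each with weight $\prod_iM^{-a_i'}$. Together they contribute at most $C\prod_i(B^{k_f+1}/M)^{a_i'-g_i}$. Since $B\le M$ and $0\le a_i'-g_i\le a_i-1$,
\[
\E\Big[\prod_iH_{Q_i,f}^{a_i}\,\Big|\,\mathcal H_f\Big]\le CB^{k_f(2e-g)} .
\]
Now expand $(\sum_Q\xi_Q^2)^e$, condition successively over $f$, and use $B^{|\kk|}\le1/h_j$. This gives
\[
\E|\xi|^{2e}\le C\sum_{g=1}^eN_j^g\,h_j^{g-2e}.
\]
By \eqref{eq:key} and \eqref{eq:tune2}, $1/(N_jh_j)\le MB^\Gamma r^2/v_j\le M^2r\le1$. The term $g=e$ therefore dominates, and \eqref{eq:moment} follows.

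Apply \eqref{eq:DP} to $\xi\otimes\xi$ and $\zeta\otimes\zeta$. Their inner product is $D^2$, and their lengths are $|\xi|^2$ and $|\zeta|^2$. By \eqref{eq:zeta}, \eqref{eq:indep} and \eqref{eq:moment},
\[
\E D^2\le Cr^2+Cn^{-\gamma(1-1/e)}B/h_j\le Cr^2\big\{1+Bn^{\lambda/\rho-\gamma(1-1/e)}\big\}.
\]
In case (a), $\gamma-\lambda/\rho>0$, and we add the requirement $\epsilon^2<\gamma-\lambda/\rho$ to the choice of $\epsilon$ in Section \ref{sec:impl}. For $e$ large enough the braces are then bounded. Together with \eqref{eq:oracle}, \eqref{eq:bias} and Step 4, this proves the theorem.
\end{proof}

\subsection{Lemmata}

\begin{lemma}\label{lem:local}
Let $Q$ have level $j\ge1$, and suppose that $|1-\hat\omega_Q\pi(x\mid w)|\le CB^{-\eta}$ on $Q$. Let $w_0\in Q$ and $z_0=z(w_0)$. For $f\ge1$, let $w_f\in Q^{\nu(f)}$, and let $z_f$ have first coordinate $1$ and satisfy $|z_f-z(w_f)|\le CMr$. Then
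\[
|\Psi_Q-m(x,w_0)|\le C(B^{-jd_m}+Mr)(B^{-jd_\pi}+Mr).
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the supremum norm on $Q$. By rescaling and equivalence of norms, every $\Delta\in\mathcal P$ satisfies
\[
\|\Delta\|\le C\max_\nu|\Delta(y_{Q,\nu})|,\qquad |\Delta(w)-\Delta(y_{Q,\nu})|\le CB^{-1}\|\Delta\|\quad(w\in Q^\nu).
\]
Choose a Taylor polynomial $P\in\mathcal P$ with $\|m(x,\cdot)-P\|\le CB^{-jd_m}$, and put $\Delta_i=P-\mu_i$. All $\mu_i$ are bounded by $C$, since $R$ is fixed. For $f=(1,i,\nu)$, \eqref{eq:iter} gives
\[
\Delta_i(y_{Q,\nu})=\Delta_{i-1}(y_{Q,\nu})-\hat\omega_Q\,\pi(x\mid w_f)\,\Delta_{i-1}(w_f)+O(B^{-jd_m}+Mr).
\]
Hence $\|\Delta_i\|\le CB^{-\eta}\|\Delta_{i-1}\|+C(B^{-jd_m}+Mr)$. As $B^{-\eta R}\le1/n$, it follows that
\[
\|m(x,\cdot)-\mu_R\|\le C(B^{-jd_m}+Mr).
\]
The function $1/\pi(x\mid\cdot)$ lies in $H^{d_\pi}(C)$, and the same argument gives $\|1/\pi(x\mid\cdot)-\omega_R\|\le C(B^{-jd_\pi}+Mr)$. It remains to note that
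\[
\Psi_Q-m(x,w_0)=\{\omega_R(w_0)\pi(x\mid w_0)-1\}\{m(x,w_0)-\mu_R(w_0)\}.\qedhere
\]
\end{proof}

The bound in the next lemma does not depend on the number of sets.

\begin{lemma}\label{lem:occ}
Take finitely many disjoint Borel sets $E_i\subset[0,1]^q$, and $T$ indices which are at least $k\ge1$ apart. Let $O_i$ count those indices $t$ with $W_t\in E_i$, and let $O_i^*$ be binomial with parameters $T$ and $\PP(W_t\in E_i)$. For every integer $a\ge0$,
\[
\sum_i|\PP(O_i=a)-\PP(O_i^*=a)|\le Ck^{-\gamma_0}\,T\log(2T).
\]
\end{lemma}

\begin{proof}
Fix a complex number $z$ with $|z|=1$. Let $\Delta(T)$ be the supremum of $\sum_i|\E z^{O_i}-\E z^{O_i^*}|$ over all admissible sets of $T$ indices. Then $\Delta(1)=0$.

For $T\ge2$, split the indices into an earlier and a later half, with counts $O_i'$ and $O_i''$. The vectors $(1-z^{O_i'})_i$ and $(1-z^{O_i''})_i$ have at most $T$ nonzero entries, so their lengths are at most $2\sqrt T$. This remains true after conjugation, and after multiplying the entries by constants of modulus one. Regard them as real vectors, and choose these constants to align the phases of the covariances. Then \eqref{eq:DP} with $e=\infty$ gives
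\[
\sum_i\big|\E z^{O_i'+O_i''}-\E z^{O_i'}\,\E z^{O_i''}\big|\le Ck^{-\gamma_0}T .
\]
The binomial generating function factorises over the two halves, and all factors have modulus at most one. Thus
\[
\Delta(T)\le\Delta(\lceil T/2\rceil)+\Delta(\lfloor T/2\rfloor)+Ck^{-\gamma_0}T,
\]
and by induction $\Delta(T)\le Ck^{-\gamma_0}T\lceil\log_2T\rceil$. Fourier inversion on the unit circle completes the proof.
\end{proof}

\begin{lemma}\label{lem:share}
For $j\in\J$, we have $\E\,n_0^{-1}\sum_{t\in\Ev}(1-\iota_{j,t}\kappa_{j,t})\le Cv_{j-1}$.
\end{lemma}

\begin{proof}
The left side is at most $1$, and $u_j=B^qu_{j-1}$. It thus suffices to prove the bound $CB^{2q+4}u_j^{\gamma_0}$. We write $1-\iota\kappa=(1-\iota)+\iota(1-\kappa)$, and use $\log n\le CB$ and $e^{-B/L}\le C/n\le Cu_j^{\gamma_0}$.

\emph{Too many visits.} Let $k=\lceil n/N_j\rceil$, and split $\Ev$ into residue classes modulo $k$. A class has $T\le N_j$ elements. Let $O_Q$ be its counts in the cubes of level $j$. By subadditivity of the positive part, $\sum_t(1-\iota_{j,t})$ is at most the sum over the classes of $\sum_Q(O_Q-B)_+$.

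The binomial variable $O_Q^*$ has mean at most $L$, so $\E(O_Q^*-B)_+\le\E\exp(O_Q^*-B)\le Ce^{-B}$. Also $\E O_Q=\E O_Q^*$ and $(O-B)_+=O-B+(B-O)_+$. Lemma \ref{lem:occ}, applied with $a=0,\dots,B-1$, gives
\[
\E\sum_Q(O_Q-B)_+\le CN_je^{-B}+CB^2k^{-\gamma_0}T\log n .
\]
Summing over the classes and using $1/k\le u_j$, we get $\E\,n_0^{-1}\sum_t(1-\iota_{j,t})\le CB^3u_j^{\gamma_0}$.

\emph{Too few visits.} By the definitions of $\iota_{j,t}$ and $\kappa_Q$,
\[
\frac1{n_0}\sum_{t\in\Ev}\iota_{j,t}(1-\kappa_{j,t})\le CB\sum_{f=1}^F\frac1{N_j}\sum_Q\Big(1-\frac{|V_{Q,f}|}M\Big).
\]
Fix $f$. We show that the average over $Q$ has mean at most $CB^{2q+3}u_j^{\gamma_0}$. Put $T=B^{q+1}N_j$ and $k=\lfloor n_0/(MT)\rfloor$. If $k=0$, then $B^{q+1}u_j\ge n_0/n$ and the bound is trivial.

Otherwise, choose in block $(j,f)$ a collection of $M$ disjoint groups, each of $T$ indices spaced $k$ apart. Then $1-|V_{Q,f}|/M$ is at most the fraction of groups which never visit $Q^{\nu(f)}$. These sites are disjoint and have probability at least $1/(LB^qN_j)$. By Lemma \ref{lem:occ} with $a=0$, the mean in question is at most
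\[
e^{-B/L}+CB^{q+1}(B^{q+1}u_j)^{\gamma_0}\log n\le CB^{2q+3}u_j^{\gamma_0}.\qedhere
\]
\end{proof}

Bounds like the first one below are classical, see \cite{rio}. We include the short proof.

\begin{lemma}\label{lem:avg}
(i) $\E\big|n_0^{-1}\sum_{t\in\Ev}m(x,W_t)-\theta\big|\le Cr$.

(ii) There is an event $\Omega_0$ with $\PP(\Omega_0^c)\le Cr$ on which $|1-\hat\omega_Q\pi(x\mid w)|\le CB^{-\eta}$ for all cubes $Q$ of level at least $1$ and all $w\in Q$.
\end{lemma}

\begin{proof}
(i) Let $G_t=m(x,W_t)-\theta$. The covariance inequality, applied to $G_t$ and the sign of its conditional mean, gives $\E|\E[G_t\mid\G_{t-k}]|\le Ck^{-\gamma_0}$. The variables $G_t'=G_t-\E[G_t\mid\G_{t-k}]$ are bounded. Conditioning on $\G_t$ shows that $\E G_t'G_{t+i}'=0$ for $i\ge k$, and that $|\E G_t'G_{t+i}'|\le Ci^{-\gamma_0}$ for $1\le i<k$. The expectation in (i) is therefore at most $Ck^{-\gamma_0}+C(k^{1-\gamma_0}/n)^{1/2}$. For $k=\lceil n^{1/(1+\gamma_0)}\rceil$ this is at most $Cn^{-\gamma_0/(1+\gamma_0)}\le Cr$, by \eqref{eq:gamma0}.

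(ii) For $Q$ of level $1$, the pilot averages of $1_Q(W_t)$ and $1_Q(W_t)K_{1/B}(A_t)$ have variance at most $CB^2n^{-\gamma_0}$. Let $\Omega_0$ be the event that all $2B^q$ of them are within $B^{-q-1}$ of their means. Chebyshev's inequality and \eqref{eq:tune1} give $\PP(\Omega_0^c)\le CB^{3q+4}n^{-\gamma_0}\le Cr$. The two means are $\PP(W_t\in Q)\ge B^{-q}/L$ and $\PP(W_t\in Q)\{\pi(x\mid w)+O(B^{-\eta})\}$, for any $w\in Q$. On $\Omega_0$ the ratio is thus $1/\pi(x\mid w)+O(B^{-\eta})$, and truncation to $[0,L]$ does not increase its error.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We return to the original time index. We may take $c_2=1$, $c_1=2$ and, after a reflection, $x\le1/2$. It suffices to prove the three bounds separately.

We use the standard reduction to testing \cite[Chapter 2]{tsybakov}. Suppose that under two priors $\theta$ lies, with probability tending to one, in two sets at distance at least $2\Delta$. Suppose also that the two resulting laws of the data are at total variation distance at most $1/4+o(1)$. Then every estimator errs by at least $\Delta$ with probability at least $3/8-o(1)$ under one of the priors.

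\paragraph{A family of chains.}
Fix a bounded function $\psi$ supported in $[0,1/4)$ with $\int\psi=0$ and $\int y\psi(y)\,dy=1$. Let $\mathbf e$ be the unit vector in $\R^q$ of the coordinate $X_{2,t-1}$ of $W_t$. Let $\Omega$ be the cube in which this coordinate lies in $[3/8,1/2)$ and all others lie in $[7/8,1)$. Partition $\Omega$ into $k^q$ equal cubes $Q$. For numbers $\xi_Q\in[-1/2,1/2]$, put
\[
g=1+\sum_Q\xi_Q\big(1_Q-\tfrac12 1_{Q+\mathbf e/8}-\tfrac12 1_{Q-\mathbf e/8}\big).
\]
Along every line in direction $\mathbf e$, the function $g-1$ has integral zero and first moment zero, and it vanishes outside $[1/4,5/8)$.

Let $\pi(\cdot\mid w)$ be densities on $[0,1]$ with values in $[1/2,3/2]$, and let $\mu(a,w)$ satisfy $\|\mu\|_\infty\|\psi\|_\infty\le1/2$. Given the past, draw $X_{1,t}$ from $\pi(\cdot\mid W_t)$, and draw $X_{3,t},\dots,X_{l,t}$ independently and uniformly. Then draw $X_{2,t}$ from the density
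\begin{equation}\label{eq:chain}
y\mapsto g(W_{t+1})\{1+\psi(y)\mu(A_{t-s},W_{t-s})\},
\end{equation}
where $W_{t+1}$ is evaluated at $X_{2,t}=y$. The two perturbations have disjoint supports in $y$. So \eqref{eq:chain} is a density, with mean $1/2+\mu(A_{t-s},W_{t-s})$.

This defines a Markov chain of order $p+s$ whose transition density lies in $[1/8,27/8]$. By Doeblin's condition it has a stationary version, and it forgets its initial state at a geometric rate which is uniform over the family. For large $L$, the stationary version satisfies $\beta_i\le Li^{-\gamma}$ for all $i$, and Assumptions 1.1 and 1.2 hold with $m=1/2+\mu$.

In bounding total variation distances, we may instead start from the value $3/4$ in all components at all times $t\le-n$, and reveal the path $\X_{-n+1},\dots,\X_n$. This changes the law of $\X_1,\dots,\X_n$ by $o(1)$, uniformly over the family.

\paragraph{The bound $n^{-\rho}$.}
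Take $g=\pi=1$ and $h=n^{-1/(2\sigma+1)}$. Compare $\mu=0$ with $\mu(a,w)=ch^\sigma u_0((a-x)/h)$, where $u_0$ is smooth and compactly supported with $u_0(0)=1$. Both processes are in $\mathcal M_\beta$, and their values of $\theta$ differ by $cn^{-\rho}$. By the chain rule, the Kullback--Leibler divergence of the paths is at most $Cc^2nh^{2\sigma+1}+o(1)=Cc^2+o(1)$. For small $c$, Pinsker's inequality gives the claim.

\paragraph{The bound $n^{-(d_m+d_\pi)/q-\epsilon}$.}
Let $k=\lceil n^{(1+\epsilon')/q}\rceil$ with $\epsilon'=\epsilon q/(d_m+d_\pi)$, and put $\delta_m=k^{-d_m}$ and $\delta_\pi=k^{-d_\pi}$. Let $\chi$ be the sum over $Q$ of rescaled copies of one nonzero smooth bump with values in $[0,1]$, each supported in the interior of its cube. Fix a smooth $u$ on $[0,1]$ with $u(x)=1$, $\int u=0$ and $u=0$ on $[7/8,1]$. With $v(a,w)=u(a)\chi(w)$, take
\[
\pi=1+\frac{\delta_\pi v}{g},\qquad \mu=\frac{\delta_mv}{g+\delta_\pi v}.
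\]
For large $n$ these are admissible. Since $g$ is constant on each $Q$, derivatives of order $i$ in $w$ of $\pi-1$ and $\mu$ are $O(\delta_\pi k^i)$ and $O(\delta_mk^i)$. All derivatives in $a$ are bounded. So Assumptions 1.3 and 1.4 hold for all $\xi$.

All conditional densities of the components equal $1$ on $[7/8,1)$. It follows that the density of $W_t$ on $\Omega$ is exactly $g$. Hence
\begin{equation}\label{eq:theta}
\theta=\frac12+\int_\Omega\frac{g\,\delta_m\chi}{g+\delta_\pi\chi}
=\frac12+\delta_m\int\chi-\delta_m\delta_\pi\Big\{\frac{c'}{k^q}\sum_Q\frac1{1+\xi_Q}+O(\delta_\pi)\Big\},
\end{equation}
where $c'=\int\chi^2>0$ does not depend on $k$.

Fix an integer $R'>1+1/\epsilon'$ and put $N=pR'$. Let $\nu_0$ and $\nu_1$ give mass $2^{-N}\binom{N+1}{i}$ to the point $-1/2+i/(N+1)$, for even and for odd $i\in\{0,\dots,N+1\}$ respectively. Their difference acts as a finite difference of order $N+1$. So they have the same first $N$ moments. They give different means to $1/(1+\xi)$, whose derivative of order $N+1$ has constant sign. As priors, let the $\xi_Q$ be independent with common law $\nu_0$, or with common law $\nu_1$. By \eqref{eq:theta} and the law of large numbers, the two priors separate $\theta$ by a constant multiple of $\delta_m\delta_\pi\asymp n^{-(d_m+d_\pi)/q-\epsilon}$.

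In the density of the path, group together the factors which involve $W_t$. They give
\[
g(W_t)\,\pi(A_t\mid W_t)\{1+\psi(Y_t)\mu(A_t,W_t)\}=g(W_t)+\delta_\pi v(A_t,W_t)+\delta_mv(A_t,W_t)\psi(Y_t).
\]
For the last $s+1$ values of $t$ the group is incomplete, and equals $g+\delta_\pi v$ or $g$. At the start no correction is needed, because $g=1$ and $v=0$ there. Each group is thus affine in a single $\xi_Q$, on which it depends only if $W_t\in\tilde Q=Q\cup(Q+\mathbf e/8)\cup(Q-\mathbf e/8)$. On paths which visit every $\tilde Q$ at most $N$ times, the density has degree at most $N$ in each $\xi_Q$. The two mixture densities therefore coincide on these paths.

If some $\tilde Q$ is visited more than $N$ times, then $R'$ of these visits are at least $p$ steps apart. The transition densities are bounded, so $\PP(W_t\in\tilde Q\mid\F_{t-p-1})\le Ck^{-q}$. The exceptional paths thus have probability at most $k^q(Cn/k^q)^{R'}=o(1)$, uniformly in $\xi$. The total variation distance between the mixtures is $o(1)$, which gives the claim.

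\paragraph{The bound $n^{-\gamma/(1+\gamma)}$.}
Take $g=1$ and $\mu(a,W_t)=cX_{1,t-1}$ with a small $c>0$. The first process has $\pi=1$.

For the second, put $\kappa=(10n)^{-1/(1+\gamma)}$. Let $S_t\in\{0,1\}$ be an unobserved stationary Markov chain which at each step is redrawn from the Bernoulli$(\kappa^\gamma)$ law with probability $\kappa$, and is otherwise unchanged. Draw $X_{1,t}$ from the density $1+S_tu_1(a)$, where $|u_1|\le1/2$, $u_1=0$ on $I$, $\int u_1=0$ and $\int au_1(a)\,da\ne0$. The other components are generated as before. Assumption \ref{ass} holds, with the same $m$ and with $\pi=1$ on $I$.

The coefficient of absolute regularity of $(S_t)$ at lag $i$ is at most $2\kappa^\gamma(1-\kappa)^i\le Ci^{-\gamma}$. Moreover, $\X_t$ is a function of $S_{t-s-1},\dots,S_t$ and of independent noise variables with the same time indices. So the process lies in $\mathcal M_\beta$ for large $L$.

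The two values of $\theta=1/2+c\,\E X_{1,t}$ differ by a constant multiple of $\kappa^\gamma\asymp n^{-\gamma/(1+\gamma)}$. The two samples can be coupled to agree unless $S_t=1$ for some $-s\le t\le n$. This event has probability at most $\kappa^\gamma+(n+s)\kappa^{1+\gamma}=1/10+o(1)$, which completes the proof. \qed

\end{document}
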